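\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Optimal Entrywise Error for Ranking with Heterogeneous Preferences and Unbounded Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies entrywise estimation of user-specific scores in the generalized Bradley--Terry--Luce model of Fan, Kwon and Zhu, without assuming that the scores are bounded. We attach to user $i$ an explicit number $\rho_i$, the \emph{score resistance}, and construct an estimator whose error for that user is $\sqrt{\rho_i}$ times a matrix completion rate. The factor $\sqrt{\rho_i}$ is necessary near every score vector. For scores spread evenly over a range $B$, it is of order $B^{3/2}$, whereas inverting the link function costs $e^B$. No condition number or smallest singular value enters. Under the original assumptions, the bound improves on the original one by the squared condition number times a power of the aspect ratio. The main tool is a stability theorem for recovering scores from average win probabilities and upset counts.
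\end{abstract}

\section{Introduction}

Pairwise choices are a basic source of information about preferences in recommendation, peer review and the evaluation of language models. The Bradley--Terry--Luce (BTL) model \citep{bt,luce} explains them by latent item scores. When users disagree, each user needs a score vector, and low-rank structure allows these vectors to be learned together from few comparisons per user \citep{park,negahban}. This paper asks how accurately every score can be learned when preferences may be strong, so that most comparisons are nearly deterministic.

Our starting point is Theorem 4.1 of \citet{fkz}. Each of $d_1$ users compares each pair of $d_2$ items with probability about $p$. The matrix of choice probabilities is close to a $\mu$-incoherent matrix of rank $R$ and condition number $\kappa$. For bounded scores, and under a lower bound on the $R$th singular value, they obtain the entrywise error
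\begin{equation}\label{eq:fkz}
\frac{\kappa^2\mu R}{\min\{d_1,\binom{d_2}2\}}\sqrt{\frac{\bar d\log\bar d}{p}},\qquad \bar d=d_1+\binom{d_2}{2}.
\end{equation}
Their argument inverts the logistic function, which costs a factor of order $e^B$ if the scores have range $B$. \citet{lss} obtain the rate $\sqrt{\max\{d_1,d_2\}/n}$ from $n$ comparisons, up to logarithms, for a score matrix of fixed rank and bounded condition number. They also fix a bound on the scores, so that every comparison has Fisher information bounded away from zero.

For a single score vector, the role of the range has received more attention. The entrywise bound of \citet{yangma} on general graphs is proportional to $e^B$. \citet{bong} and \citet{chen} allow a large range when the compared items have similar scores, which fails under uniform sampling of pairs. \citet{hos} and \citet{chen} identify effective resistance as the relevant graph parameter. \citet{cgz} recover the ranking for regularly spaced scores of diverging range, by grouping items according to their wins and then fitting locally. These results need a connected comparison graph, whereas here a user may have seen only a vanishing fraction of the items.

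We remove the boundedness assumption and determine what replaces it. The error for user $i$ is governed by a one-dimensional integral $\rho_i$ of that user's scores, which lies between $B^3$ and a multiple of $e^{2B}$. Theorem \ref{thm:main} gives the error $\sqrt{\rho_i}\,\xi$, where $\xi$ is a rate that involves neither the size of the scores nor any singular value. It applies as soon as this error is below a constant, and the estimator does not need to know $\rho_i$. Theorems \ref{thm:local} and \ref{thm:minimax} give local and minimax lower bounds with the same dependence on $\rho_i$. Even for bounded scores, Theorem \ref{thm:main} improves on \eqref{eq:fkz}.

Our strategy is to share only the \emph{Borda scores}, or average win probabilities, across users. Borda scores are a standard tool \citep{sw}, and \citet{wu} use them to cluster users. We estimate them by a principal component regression related to that of \citet{agarwal}; see \citet{tranvu} for other entrywise bounds without a condition number. The main work is to convert Borda scores into BTL scores at the optimal cost. For this we use the slack in the score inequalities of \citet{landau}, whose connection with the BTL model is discussed by \citet{ak}. A final correction averages the Newton--Raphson residuals of \citet{fkz} along an explicit flow.

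Section \ref{sec:model} describes the model and Section \ref{sec:est} the estimator. Sections \ref{sec:upper} and \ref{sec:lower} give the upper and lower bounds. The proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean, operator or $L^2(\R)$ norm, $\|\cdot\|_\infty$ for the entrywise or uniform norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\asymp$ hide such constants. We put $d=d_1+d_2$.

\section{Model}\label{sec:model}

Let $\Theta^\star\in\R^{d_1\times d_2}$ have rows $\theta^\star_i$, and let $\sigma(t)=1/(1+e^{-t})$. The motivating case is $\Theta^\star_{ij}=g_i(\eta_j)$, with unknown smooth functions $g_i$ and latent item features $\eta_j$.

\begin{assumption}[Identification]\label{as:id}
Every row of $\Theta^\star$ sums to zero.
\end{assumption}

\begin{assumption}[Sampling and choices]\label{as:sample}
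For each user $i$ and pair $j<k$, the variables $\delta_{ijk}\sim\mathrm{Bernoulli}(p_i)$ and $y_{ijk}\sim\mathrm{Bernoulli}(\sigma(\Theta^\star_{ij}-\Theta^\star_{ik}))$ are drawn, all independently. We observe $\delta_{ijk}$ and $\delta_{ijk}y_{ijk}$. The $p_i>0$ are known.
\end{assumption}

Set $\delta_{ikj}=\delta_{ijk}$, $y_{ikj}=1-y_{ijk}$, $p=\min_ip_i$ and $m_i=p_id_2^2$. User $i$ makes about $m_i/2$ comparisons.

For a score vector $\theta\in\R^n$, define
\[
F(t)=\frac1n\sum_{k=1}^n\sigma(t-\theta_k),\qquad f=F',\qquad Q=F^{-1},\qquad q=f\circ Q .
\]
We add the subscript $\theta$ when needed. The Borda scores are $T(\theta)_j=F(\theta_j)$, and $f$ is a smoothed density of the scores. The \emph{score resistance} and the minimal density are
\begin{equation}\label{eq:rho}
\rho(\theta)=\int_{\min\theta-1}^{\max\theta+1}\frac{dt}{f(t)^2},\qquad \gamma(\theta)=\min_{\min\theta\le t\le\max\theta}f(t).
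\end{equation}
Write $\rho_i=\rho(\theta_i^\star)$ and $\gamma_i=\gamma(\theta^\star_i)$. Informally, a fraction $f(t)^2$ of the pairs is informative about the score scale near $t$, and the resulting variances add like resistors in series.

We use throughout that
\begin{equation}\label{eq:sig}
\tfrac14e^{-|t|}\le\sigma'(t)\le e^{-|t|},\qquad |\sigma''|\le\sigma'\le\tfrac14 .
\end{equation}
In particular, $\log\sigma'$ and $\log f$ are $1$-Lipschitz. If $\theta$ has range $B=\max\theta-\min\theta$, it follows that
\begin{equation}\label{eq:rhofacts}
16\le\gamma^{-2}\le2\rho,\qquad B^3\le\rho\le Ce^{2B},\qquad \rho\le e^2(B+2)\gamma^{-2}.
\end{equation}
Here $B^3\le\rho$ is H\"older's inequality with $\int f=1$. We call the scores \emph{evenly spread} if $B\ge1$ and $\gamma\gtrsim1/B$. This holds if every unit interval in the range contains a fraction $\gtrsim1/B$ of the items, and it gives $\rho\asymp B^3$. In contrast, two equal groups of tied items at distance $B$ have $\rho\asymp e^B$.

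\section{Estimation Strategy}\label{sec:est}

\subsection{Technical challenges with unbounded scores}

Consider the two groups at distance $B$. The choice probabilities and the Borda scores depend on $B$ through $\sigma(-B)$. An additive error $\xi$ in either of them therefore becomes an error of order $e^B\xi\asymp\rho\xi$ after inversion. To reach $\sqrt\rho\,\xi$, we must use the fact that counts of rare upsets have small variance. A second difficulty appears for evenly spread scores. Distant items are linked only through about $B$ intermediate score levels, and the errors at these levels must be made to cancel rather than add.

\subsection{Upset counts and flows as a solution}

For $v\in\R^n$ and $S\subseteq[n]$, put $\Gamma_S(v)=n^{-1}\sum_{j\in S}v_j-|S|^2/(2n^2)$. Since $\sigma(t)+\sigma(-t)=1$,
\begin{equation}\label{eq:cut}
\Gamma_S(T(\theta))=\frac1{n^2}\sum_{j\in S,\,k\notin S}\sigma(\theta_j-\theta_k).
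\end{equation}
When $S$ consists of the lowest items, this is a rate of upsets. It is affine in the Borda scores, so a linear program can make estimated Borda scores agree with a user's own upset counts. We show that this determines the function $q$ uniformly, with no loss depending on the scores (Lemma \ref{lem:stable}).

To make the errors cancel, define
\begin{equation}\label{eq:weights}
\pi_t(k)=\frac{\sigma'(t-\theta_k)}{nf(t)},\qquad a_{jk}(t)=2\pi_t(j)\pi_t(k)\{\sigma(t-\theta_k)-\sigma(t-\theta_j)\}.
\end{equation}
For $x\in\R^n$, let $\bar x(t)=\sum_k\pi_t(k)x_k$ be its local average near $t$. Differentiating, with $\sigma''=\sigma'(1-2\sigma)$, gives
\begin{equation}\label{eq:flow}
\bar x'(t)=\sum_{j<k}a_{jk}(t)(x_j-x_k).
\end{equation}
If $x$ is the error of a pilot estimator, each $x_j-x_k$ has a nearly unbiased estimate. Integrating \eqref{eq:flow} then estimates the accumulated error by a sum of independent terms.

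\subsection{Low-rank approximation}\label{sec:lowrank}

We allow the structure to be placed on either of two $d_1\times D$ matrices $A$:
\begin{itemize}
\item[(a)] the choice probabilities $A_{i,(j,k)}=\sigma(\Theta^\star_{ij}-\Theta^\star_{ik})$, $j<k$, with $D=\binom{d_2}2$ and $\nu_i=p_i$;
\item[(b)] the Borda scores $A_{ij}=T(\theta^\star_i)_j$, with $D=d_2$ and $\nu_i=p_id_2$.
\end{itemize}

\begin{assumption}\label{as:rank}
In case (a) or case (b), $\|A-A_0\|_\infty\le\varepsilon$ for a matrix $A_0$ of rank at most $R$. Its singular vectors satisfy $\|U\|_{2,\infty}^2\le\mu R/d_1$ and $\|V\|_{2,\infty}^2\le\mu R/D$, where $\mu,R\ge1$ and $4\mu R\le\min\{d_1,D\}$.
\end{assumption}

With $\nu=\min_i\nu_i$, our basic rate is
\begin{equation}\label{eq:xi}
\xi=\mu R\left(\sqrt{\frac{\log d}{\nu\min\{d_1,D\}}}+\varepsilon\right).
\end{equation}

Case (a) is the assumption of \citet{fkz} without its conditions on singular values. Case (b) follows from it, with $2\mu$ in place of $\mu$, when their sieve is a tensor product containing the constants and $8\mu R\le\min\{d_1,d_2\}$. To see this, suppose that $\sigma(g_i(\eta_j)-g_i(\eta_k))$ is within $\varepsilon$ of $\sum_{r,s}\lambda_{i,rs}\phi_r(\eta_j)\phi_s(\eta_k)$ for all $i,j,k$. Suppose also that the coefficient matrix and the basis matrix have column spaces obeying the two incoherence bounds. Averaging over $k$ approximates the Borda matrix, with columns in the same space and rows in the span of the $\phi_r$. For $v$ in this span, both $(v_j)_{j<k}$ and $(v_k)_{j<k}$ lie in the span of the product basis. Hence $\|v\|_\infty^2\le2\mu R\|v\|^2/d_2$, as required.

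Assumption \ref{as:rank} is compatible with large scores. For example, let $\Theta^\star_{ij}=B\,g(u_i,\eta_j)$ before centering, where $B\ge1$, $g$ is a fixed periodic $C^s$ function, and the features form regular grids in $[0,1)^r$. Jackson's theorem for trigonometric polynomials of degree $K$ gives case (b) with $\mu=1$, $R=(2K+1)^r$ and $\varepsilon=O((B/K)^s)$, provided that $4R\le\min\{d_1,d_2\}$.

\subsection{Formal estimation procedure}

The inputs are $R$, $\varepsilon$ and the $p_i$. For a large absolute constant $C_\lambda$, set
\[
\lambda=C_\lambda\Big(\sqrt{(d_1+D)\log d/\nu}+\varepsilon\sqrt{d_1D}\Big),\qquad \zeta_i=5\sqrt{R\log d/m_i}.
\]
Let $Y_{i,(j,k)}=\delta_{ijk}y_{ijk}/\nu_i$ in case (a), and $Y_{ij}=1/(2d_2)+\sum_{k\ne j}\delta_{ijk}y_{ijk}/\nu_i$ in case (b). Then $\E Y=A$. Let $Y^i$ be $Y$ with row $i$ set to zero. Let $Y^{i,l}$ be $Y^i$ with column $l$ set to zero and, in case (b), with all comparisons involving item $l$ deleted. For a matrix $X$, let $X^\flat$ be obtained by setting to zero the entries larger than $\sqrt{\nu/\log d}$ in absolute value. The following steps are run for each user $i$.

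\medskip\noindent{\bf Step 1 (Borda scores).} Let $\wh U\wh\Sigma\wh V^\top$ be the part of the singular value decomposition of $Y^i$ with singular values above $\lambda$. Let $\wh U_l$ be the corresponding left singular vectors of $Y^{i,l}$. Round each coordinate of $Y_{i,\cdot}\wh V^\flat$ to the nearest point of $d^{-1}\mathbb Z\cap[-d,d]$, and call the resulting row vector $\wh b_i$. Put
\begin{equation}\label{eq:Ahat}
\wh A_{il}=\wh b_i\,\wh\Sigma^{-1}\wh U^\top\,\wh U_l(\wh U_l^\flat)^\top Y^i_{\cdot,l}.
\end{equation}
In case (b), let $\wh\tau_{ij}=\wh A_{ij}$. In case (a), let $\wh\tau_{ij}=d_2^{-1}\{\frac12+\sum_{k>j}\wh A_{i,(j,k)}+\sum_{k<j}(1-\wh A_{i,(k,j)})\}$.

\medskip\noindent{\bf Step 2 (Pilot).} Sort the items by $\wh\tau_{ij}$, breaking ties by label. Let $I_1$ and $I_2$ be the items in odd and even positions, and let $n=|I_1|$. For each set $S=\{j\in I_1:\wh\tau_{ij}\le u\}$, $u\in\R$, compute
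$\wh\Gamma_S=(n^2p_i)^{-1}\sum_{j\in S,\,k\in I_1\setminus S}\delta_{ijk}y_{ijk}$.
Choose $v\in\R^{I_1}$ to minimize $\max_{j\in I_1}|v_j-\wh\tau_{ij}|$ subject to $\sum_jv_j=n/2$ and
\begin{equation}\label{eq:lp}
\big(\wh\Gamma_S^{1/2}-6\zeta_i\big)_+^2\le\Gamma_S(v)\le\big(\wh\Gamma_S^{1/2}+6\zeta_i\big)^2\quad\text{for all these }S .
\end{equation}
Find the centered $\theta'\in\R^{I_1}$ with $T(\theta')=v$, and set $\wt\theta_j=Q_{\theta'}(\wh\tau_{ij})$ for all $j\in[d_2]$.

\medskip\noindent{\bf Step 3 (Correction).} Let $\wt a_{jk}$ be the weights \eqref{eq:weights} of the vector $(\wt\theta_j)_{j\in I_2}$. For $l\in[d_2]$, put
\begin{equation}\label{eq:newton}
\check\theta_l=\wt\theta_l+\sum_{j<k\text{ in }I_2}Z_{jk}\int_{\wt\theta_1}^{\wt\theta_l}\wt a_{jk}(t)\,dt,\qquad
Z_{jk}=\frac{\delta_{ijk}}{p_i}\,\frac{y_{ijk}-\sigma(\wt\theta_j-\wt\theta_k)}{\sigma'(\wt\theta_j-\wt\theta_k)}.
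\end{equation}
The $i$th row $\wh\theta_i$ of $\wh\Theta$ is $\check\theta$ minus its mean. If a step is undefined, set $\wh\theta_i=0$.

\medskip
The map $T$ is the gradient of $(2n)^{-1}\sum_{j,k}\log(e^{\theta_j}+e^{\theta_k})$, which is strictly convex on centered vectors. So $\theta'$ is unique when it exists. For each user, the procedure needs $D+1$ singular value decompositions, one linear program, one smooth convex minimization and $d_2$ one-dimensional integrals.

\section{Entrywise Error Bounds}\label{sec:upper}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:id}, \ref{as:sample} and \ref{as:rank} hold. With probability at least $1-2d^{-20}$, every user $i$ with $\rho_i\xi^2\le c$ satisfies
\[
\|\wh\theta_i-\theta^\star_i\|_\infty\ \lesssim\ \sqrt{\frac{\rho_iR\log d}{m_i}}+\frac{\xi}{\gamma_i}+\rho_i\xi^2\ \lesssim\ \sqrt{\rho_i}\;\xi .
\]
\end{theorem}

All constants are absolute, and the bound for one user does not depend on the resistances of the others. We first compare it with \eqref{eq:fkz}.

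\begin{corollary}\label{cor}
Under the hypotheses of Theorem 4.1 of \citet{fkz}, with probability $1-O(\bar d^{-10})$,
\[
\|\wh\Theta-\Theta^\star\|_\infty=O\bigg(\mu R\sqrt{\frac{\log d}{p\min\{d_1,d_2^2\}}}\bigg).
\]
For a tensor-product sieve as in Section \ref{sec:lowrank}, the denominator can be replaced by $p\,d_2\min\{d_1,d_2\}$.
\end{corollary}

The first bound is smaller than \eqref{eq:fkz} by a factor of order $\kappa^2\max\{d_1/d_2^2,\,d_2^2/d_1\}^{1/2}$. Theorem \ref{thm:main} also covers dimensions that \eqref{eq:fkz} does not. For $d_1=d_2$, the expression \eqref{eq:fkz} does not tend to zero even when $p=1$. In case (b), with $\mu R$ and the scores bounded and $\varepsilon\to0$, our estimator is consistent once each user makes $\gg\log d$ comparisons.

The larger gain concerns the range. Take case (b) with $d_1\ge d_2$, bounded $\mu R$, $m_i=m$ and $\varepsilon\lesssim m^{-1/2}$. For evenly spread scores of range $B$, Theorem \ref{thm:main} gives
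\begin{equation}\label{eq:even}
\|\wh\Theta-\Theta^\star\|_\infty\lesssim\sqrt{B^3\log d/m}\qquad\text{whenever } m\ge CB^3\log d .
\end{equation}
Thus $B$ may grow almost like $m^{1/3}$, while a factor $e^B$ restricts it to $O(\log m)$. The exponent $3/2$ also appears in estimating the length of the coefficient vector in logistic regression with observed Gaussian covariates \citep{kvg}.

\section{Lower Bounds}\label{sec:lower}

The first result shows that the resistance measures the difficulty near every instance.

\begin{theorem}\label{thm:local}
Let Assumptions \ref{as:id}, \ref{as:sample} and \ref{as:rank}(b) hold, and fix a user $i$. There is a matrix $\Theta'$ that differs from $\Theta^\star$ only in row $i$, has $\rho(\theta_i')\asymp\rho_i$, and satisfies the same assumptions with $\varepsilon+m_i^{-1/2}$ in place of $\varepsilon$, with the following property. Under $\Theta^\star$ or under $\Theta'$, any given estimator has entrywise error at least $c\min\{1,\sqrt{\rho_i/m_i}\}$ in row $i$ with probability at least $1/4$.
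\end{theorem}

If $d_1\ge d_2$, $p_i\asymp p$ and $\varepsilon\lesssim m_i^{-1/2}$, Theorem \ref{thm:main} matches this bound within a factor $\mu R\sqrt{\log d}$. The next result needs no approximation error and recovers the logarithm. We say that a class has \emph{minimax error at least $r$} if every estimator has entrywise error at least $r$, with probability at least $1/4$, at some member of the class.

\begin{theorem}\label{thm:minimax}
Let $p_i=p$ and $d_1,d_2\ge C$, with $d_2$ even. Consider the matrices satisfying Assumptions \ref{as:id} and \ref{as:rank}(b) with $R=2$, $\varepsilon=0$ and $\mu$ a large absolute constant.
\begin{itemize}
\item[(i)] For $\rho\ge C$, those with $\max_i\rho_i\le\rho$ have minimax error at least
\[
c\min\bigg\{1,\ \sqrt{\frac{\rho\log d_1}{pd_2^2}}+\sqrt{\frac{\log d_2}{pd_1d_2}}\bigg\}.
\]
The same holds with case (a) in place of case (b).
\item[(ii)] For $C\le B\le d_2$, those whose rows have range at most $B$ and $\gamma_i\ge c/B$ have minimax error at least $c\min\{1,\sqrt{B^3\log d_1/(pd_2^2)}\}$.
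\end{itemize}
\end{theorem}

For bounded $\mu R$, Theorem \ref{thm:main} is therefore optimal up to a constant, in both the rate and the sample size condition, when $d_1\ge d_2$ in case (b) and when $d_1\ge d_2^2$ in case (a). In particular, \eqref{eq:even} is sharp. For bounded scores, case (b) is optimal for all $d_1,d_2$. The score matrices used for the first term in (i) have rank one and range $\log\rho+O(1)$, so no bound polynomial in the range can hold for all low-rank scores.

We do not claim that the dependence on $\mu R$ is optimal, nor the dependence on $\rho_i$ outside these regimes. Our results concern the entrywise part of the theorem of \citet{fkz}, and they use a different estimator. Like theirs, our structural assumption is on probabilities; it is not nested with the exact low rank of $\Theta^\star$ assumed by \citet{lss}.

\appendix
\begin{center}{\Large\bf APPENDIX}\end{center}

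Appendix \ref{app:main} proves the main results, using deterministic lemmas on the Borda map from Appendix \ref{app:tech}. We use Bernstein's inequality in the following form \citep[Theorem 6.1.1]{tropp}. Let $X_r$ be independent centered $n_1\times n_2$ matrices with $\|X_r\|\le b$, $\|\sum\E X_rX_r^\top\|\le v$ and $\|\sum\E X_r^\top X_r\|\le v$. Then $\|\sum X_r\|\le\sqrt{2v\ell}+2b\ell/3$ with probability at least $1-(n_1+n_2)e^{-\ell}$.

\section{Proofs of Main Results}\label{app:main}

\begin{proposition}\label{prop:borda}
Under the assumptions of Theorem \ref{thm:main}, if $\xi\le1$, then $\max_i\|\wh\tau_i-T(\theta_i^\star)\|_\infty\le C\xi$ with probability at least $1-d^{-20}$.
\end{proposition}

\begin{proposition}\label{prop:cal}
Fix a user $i$, a number $\ell\ge1$ and a nonrandom vector $\wh\tau$ with $\|\wh\tau-T(\theta_i^\star)\|_\infty\le\xi'$. Run Steps 2 and 3 with this vector and with $\zeta=\sqrt{\ell/m_i}$ in place of $\zeta_i$. If $\rho_i(\xi'+\zeta)^2\le c$, then with probability at least $1-4d_2e^{-\ell}$,
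\[
\|\wh\theta_i-\theta_i^\star\|_\infty\lesssim\sqrt{\rho_i}\,\zeta+\xi'/\gamma_i+\rho_i\xi'^2 .
\]
\end{proposition}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

We may assume $\xi\le1$, since otherwise no user qualifies. Fix a user $i$ with $\rho_i\xi^2\le c$ and condition on the data of the other users. By \eqref{eq:Ahat}, $\wh\tau_i$ is then a fixed function of $\wh b_i$. On the event constructed in the proof of Proposition \ref{prop:borda}, $\wh b_i$ has at most $R$ coordinates. So on that event $\wh\tau_i$ belongs to a list of at most $(2d^2+1)^R\le d^{3R}$ vectors, which is determined by the other users.

Apply Proposition \ref{prop:cal}, with $\ell=25R\log d$, to every vector of the list within $C\xi$ of $T(\theta_i^\star)$. This is allowed because $\nu\min\{d_1,D\}\le m_i$ gives $\zeta_i\le5\xi$. The total failure probability over lists and users is at most $4d_1d_2d^{3R-25R}\le d^{-20}$. Together with Proposition \ref{prop:borda}, this proves the first bound. The second follows from \eqref{eq:rhofacts}.

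For the corollary, Assumption 3.1 and Lemma 3.1 of \citet{fkz} give case (a), with $\mu$ multiplied by a constant and $\varepsilon\lesssim\bar d^{-1/2}$. Their sampling assumption makes all $p_i$ comparable. Part (iii) of their Assumption 3.1 gives $\mu R\ll\min\{d_1,d_2\}$ and $\xi\ll1$. The term $\varepsilon$ in \eqref{eq:xi} is dominated by the other term in both cases, and bounded scores have bounded resistance. Finally, $\bar d\le d^2$. \qed

\subsection{Proof of Proposition \ref{prop:borda}}

Put $\alpha=\sqrt{\mu R/d_1}$ and $\beta=\sqrt{\mu R/D}$. Then $\alpha,\beta\le1/2$ and $\alpha\beta\lambda\asymp\xi$. Fix $i$ and $l$. Let $M$ be $A_0$ with row $i$ set to zero, and let $M^l$ be $M$ with column $l$ set to zero.

Solving the $i$th row of $A_0=UU^\top A_0$ for $(A_0)_{i,\cdot}$ gives $(A_0)_{i,\cdot}=u^\top M$ with $\|u\|\le\alpha/(1-\alpha^2)\le2\alpha$. In the same way, $M_{\cdot,l}=Mv=M^lv$ for a vector with $v_l=0$ and $\|v\|\le2\beta$. Thus $(A_0)_{il}=u^\top Mv$.

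\emph{Concentration.} Each user--pair combination independently adds either zero or $1/\nu_{i'}$ to a single entry of its row $i'$. As the entries of $A$ lie in $[0,1]$, Bernstein's inequality applies to $Y^i$ and $Y^{i,l}$ with increments at most $2/\nu$ and variance at most $(d_1+D)/\nu$. The increment term is dominated because $\xi\le1$. The means differ from $M$ and $M^l$ entrywise by at most $\varepsilon$ in case (a) and $\varepsilon+1/d_2$ in case (b). In the latter case, the extra term has operator norm at most $\sqrt{d_1/d_2}\le\sqrt{d_1/\nu}$. Hence, outside an event of probability $d^{-25}$,
\[
\|Y^i-M\|\le\lambda,\qquad\|Y^{i,l}-M^l\|\le\lambda .
\]
By Weyl's inequality, $\wh U$, $\wh V$ and $\wh U_l$ then have at most $R$ columns.

Let $g$ be a fixed unit vector and $b=\sqrt{\nu/\log d}$. Then $\|g-g^\flat\|_1\le1/b$. The inner product of $g^\flat$ with a row or a column of $Y$ has variance at most $1/\nu$ and centered increments at most $2b/\nu$. It is therefore within $C/b$ of the inner product of $g$ with the same row or column of $A$, outside an event of probability $d^{-25}$. The same holds with row $i$ removed. Now $\wh V$ is independent of $Y_{i,\cdot}$, and $\wh U_l$ is independent of $Y^i_{\cdot,l}$. We may thus apply this bound to their columns. A union bound makes all these events hold for all $i,l$ with probability at least $1-d^{-20}$.

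\emph{Rows and columns.} Rounding adds at most $1/d\le1/b$ to the error of each coordinate, since the coordinates of $A_{i,\cdot}\wh V$ lie in $[-d,d]$. So $r_1=(\wh b_i-u^\top M\wh V)\wh V^\top$ satisfies
\[
\|r_1\|\lesssim\sqrt R/b+\varepsilon\sqrt D\lesssim\alpha\lambda .
\]
Also $\|(I-\wh U_l\wh U_l^\top)M^l\|\le2\lambda$. So $r_2=\wh U_l(\wh U_l^\flat)^\top Y^i_{\cdot,l}-Mv$ satisfies
\[
\|r_2\|\lesssim\lambda\|v\|+\sqrt R/b+\varepsilon\sqrt{d_1}\lesssim\beta\lambda .
\]

\emph{Conclusion.} Let $G=\wh V\wh\Sigma^{-1}\wh U^\top$. Then $\wh A_{il}=(u^\top M+r_1)G(Mv+r_2)$. We have $\|G\|\le1/\lambda$, $\|GY^i\|\le1$, $\|Y^iG\|\le1$ and $\|Y^i-Y^iGY^i\|\le\lambda$. It follows that $\|GM\|\le2$, $\|MG\|\le2$ and $\|M-MGM\|\le5\lambda$. Therefore
\[
|\wh A_{il}-u^\top Mv|\le5\lambda\|u\|\|v\|+2\|r_1\|\|v\|+2\|u\|\|r_2\|+\|r_1\|\|r_2\|/\lambda\lesssim\alpha\beta\lambda .
\]
Thus $\|\wh A-A\|_\infty\lesssim\xi$. In case (a), averaging preserves this bound. \qed

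\subsection{Proof of Proposition \ref{prop:cal}}

Drop the user index, write $\theta$ for the true scores, and let $F,f,Q$ refer to $\theta$. Let $F_r,f_r$ refer to the restriction of $\theta$ to $I_r$, for $r=1,2$. Put $J=[\min\theta-1,\max\theta+1]$ and $\omega=C_0(\xi'+\zeta)$, with $C_0$ large. By \eqref{eq:rhofacts}, we can make $\omega/\gamma$ and $\rho\omega^2$ smaller than any given constant by choosing $c$ small. Note that $f\ge\gamma/e$ on $J$ and that $1/d_2\le\zeta$. In particular, $d_2$ is large and $|I_2|\ge d_2/3$.

\medskip\noindent\emph{1. Both halves represent the whole.} Put $\theta_j^\circ=Q(\wh\tau_j)$. Lemma \ref{lem:elem}(iii) gives $|\theta_j^\circ-\theta_j|\le2\xi'/f(\theta_j)\le1$. Let $\varphi$ be $\sigma(t-\cdot)$ or $\sigma'(t-\cdot)$. By \eqref{eq:sig} and Lemma \ref{lem:elem}(ii),
\[
\frac1{d_2}\sum_j|\varphi(\theta^\circ_j)-\varphi(\theta_j)|\lesssim\frac{\xi'}{d_2}\sum_j\frac{e^{-|t-\theta_j|}}{f(\theta_j)}\lesssim\xi' .
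\]
The sets $I_1,I_2$ alternate in the order of $\theta^\circ$, and $\varphi$ has supremum and total variation at most one. So the averages of $\varphi(\theta_j^\circ)$ over $I_r$ and over $[d_2]$ differ by $O(1/d_2)$. Hence
\begin{equation}\label{eq:halves}
\|F_r-F\|_\infty+\|f_r-f\|_\infty\le\omega/4,\qquad \max_{j\in[d_2]}|\wh\tau_j-F_1(\theta_j)|\le\omega/2 .
\end{equation}

\medskip\noindent\emph{2. The pilot is locally accurate.} Write $\Gamma_S=\Gamma_S(T(\theta_{I_1}))$. By \eqref{eq:cut}, Bernstein's inequality and $n\ge d_2/2$, we have $|\wh\Gamma_S-\Gamma_S|\le3\zeta\Gamma_S^{1/2}+3\zeta^2$ for all $S$ in Step 2, with probability at least $1-2d_2e^{-\ell}$. From now on, condition on comparisons within $I_1$ for which this holds.

Considering $\Gamma_S\ge\zeta^2$ and $\Gamma_S<\zeta^2$ separately gives $|\wh\Gamma_S^{1/2}-\Gamma_S^{1/2}|\le6\zeta$. So $T(\theta_{I_1})$ is feasible in \eqref{eq:lp}. The solution $v$ therefore satisfies $\|v-T(\theta_{I_1})\|_\infty\le\omega$ and $|\Gamma_S(v)-\Gamma_S|\le24\zeta\Gamma_S^{1/2}+144\zeta^2$. Since $\gamma(\theta_{I_1})\ge\gamma/2$, Lemma \ref{lem:stable} shows that $\theta'$ exists and that
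\[
|q_{\theta'}(F_1(s))-f_1(s)|\lesssim\omega\qquad(s\in\R).
\]
The increasing map $\Psi=Q_{\theta'}\circ F_1$ has derivative $f_1/(q_{\theta'}\circ F_1)$. Let $h=C_1\omega/f$, with $C_1$ a large constant. By \eqref{eq:halves} and Lemma \ref{lem:elem}(iii) applied to $\theta'$, the pilot is well defined and
\begin{equation}\label{eq:pilot}
|\Psi'-1|\le h\le\tfrac18\ \text{ on }J,\qquad|\wt\theta_k-\Psi(\theta_k)|\le h(\theta_k)\quad(k\in[d_2]).
\end{equation}
Let $x=\theta-\wt\theta$. For $s\in J$, define $W_k(s)=|x_k-s+\Psi(s)|$. Then $|x_j-x_k|\le W_j(s)+W_k(s)$, and \eqref{eq:pilot} gives
\[
W_k(s)\le h(\theta_k)+V(\theta_k),\qquad\text{where } V(t)=\Big|\int_s^th\Big|\le\frac{|t-s|}8\quad(t\in J).
\]

\medskip\noindent\emph{3. A moment bound.} Let $\pi_s$ be the weights \eqref{eq:weights} of $\theta_{I_2}$. By \eqref{eq:halves}, $\pi_s(k)\lesssim e^{-|s-\theta_k|}/(d_2f(s))$ for $s\in J$. We claim that
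\begin{equation}\label{eq:moment}
\Lambda(s):=\sum_{k\in I_2}\pi_s(k)W_k(s)^2e^{2W_k(s)}\lesssim h(s)\int_Je^{-|s-t|/2}h(t)\,dt .
\end{equation}
We have $W_k^2e^{2W_k}\lesssim\{h(\theta_k)^2+V(\theta_k)^2\}e^{2V(\theta_k)}$. Since $hf$ is constant, the first term contributes at most a constant times
\[
h(s)\sum_k\frac{e^{-3|s-\theta_k|/4}\,h(\theta_k)}{d_2f(\theta_k)} .
\]
As $\log h$ is $1$-Lipschitz, each numerator is at most $e^2\int_{\theta_k}^{\theta_k+1}e^{-3|s-t|/4}h(t)\,dt$. Lemma \ref{lem:elem}(ii) then gives the bound in \eqref{eq:moment}.

For the second term, consider the items with $\theta_k>s$; the others are symmetric. For $t>s$, Lemma \ref{lem:elem}(i) gives $\pi_s\{k:\theta_k>t\}\lesssim e^{-(t-s)}f(t)/f(s)$. The derivative of $V^2e^{2V}$ is at most $2hVe^{3V}$. Integrating it against this tail bound gives at most a constant times
\[
h(s)\int_{t\in J,\,t>s}V(t)e^{-5(t-s)/8}\,dt\lesssim h(s)\int_Jh(t)e^{-5|t-s|/8}\,dt,
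\]
by Fubini's theorem. This proves \eqref{eq:moment}. With Young's inequality, it yields
\begin{equation}\label{eq:Lam}
\sup_J\Lambda\le C\omega^2/\gamma^2\le1,\qquad\int_J\Lambda\lesssim\int_Jh^2\lesssim\rho\omega^2 .
\end{equation}

Let $\wt f$ and $\wt\pi$ refer to $\wt\theta_{I_2}$. The ratio $\sigma'(\Psi(s)-\wt\theta_k)/\sigma'(s-\theta_k)$ lies between $e^{-W_k(s)}$ and $e^{W_k(s)}$. Moreover, $\sum_k\pi_s(k)e^{2W_k(s)}\le e^2+\Lambda(s)\le9$. Jensen's inequality gives, for $s\in J$,
\begin{equation}\label{eq:compare}
\wt f(\Psi(s))\ge f_2(s)/3,\qquad\wt\pi_{\Psi(s)}(k)\le3e^{W_k(s)}\pi_s(k).
\end{equation}
In particular, $\int_{\Psi(J)}\wt f^{-2}\lesssim\rho$.

\medskip\noindent\emph{4. Bias of the correction.} Let $\bar x(t)=\sum_{k\in I_2}\wt\pi_t(k)x_k$. By \eqref{eq:pilot}, each $\wt\theta_l$ equals $\Psi(s_l)$ for some $s_l\in J$ with $W_l(s_l)=|s_l-\theta_l|\le2h(\theta_l)$. By \eqref{eq:Lam}, \eqref{eq:compare} and the Cauchy--Schwarz inequality,
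\begin{equation}\label{eq:localerr}
|x_l-\bar x(\wt\theta_l)|\le W_l(s_l)+3\Lambda(s_l)^{1/2}\lesssim\omega/\gamma .
\end{equation}
Fix $l$. Write $G_{jk}=\int_{\wt\theta_1}^{\wt\theta_l}\wt a_{jk}$, $\Delta_{jk}=x_j-x_k$ and $\wt w_{jk}=\sigma'(\wt\theta_j-\wt\theta_k)$. Sums below run over $j<k$ in $I_2$. Use $|\wt a_{jk}(t)|\le2\wt\pi_t(j)\wt\pi_t(k)$, substitute $t=\Psi(s)$, and apply \eqref{eq:compare}. This gives
\begin{equation}\label{eq:rem}
\sum|G_{jk}|\Delta_{jk}^2e^{|\Delta_{jk}|}\lesssim\int_J\sum\pi_s(j)\pi_s(k)(W_j^2+W_k^2)e^{2W_j+2W_k}\,ds\lesssim\int_J\Lambda\lesssim\rho\omega^2 .
\end{equation}
The comparisons within $I_2$ are independent of the pilot. By Taylor's theorem and \eqref{eq:sig}, $|\E Z_{jk}-\Delta_{jk}|\le\Delta_{jk}^2e^{|\Delta_{jk}|}$. By \eqref{eq:flow}, $\sum G_{jk}\Delta_{jk}=\bar x(\wt\theta_l)-\bar x(\wt\theta_1)$. Combining these facts with \eqref{eq:localerr} and \eqref{eq:rem},
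\[
|\E\check\theta_l-\theta_l+\bar x(\wt\theta_1)|\lesssim\omega/\gamma+\rho\omega^2 .
\]

\medskip\noindent\emph{5. Noise of the correction.} Apply Lemma \ref{lem:flow} to $\wt\theta_{I_2}$, with $g$ the indicator of $\Psi(J)$. It gives $\sum G_{jk}^2/\wt w_{jk}\lesssim\rho/d_2^2$ and $\max|G_{jk}|/\wt w_{jk}\lesssim\rho/d_2^2$. Thus $|G_{jk}Z_{jk}|\lesssim\rho/m_i$.

Since $\log\sigma$ is $1$-Lipschitz, the probability of each outcome is at most $e^{|\Delta_{jk}|}$ times its value under the pilot. Hence $\E Z_{jk}^2\le e^{|\Delta_{jk}|}/(p_i\wt w_{jk})$. Using $e^{|\Delta|}\le e+\Delta^2e^{|\Delta|}$ and \eqref{eq:rem},
\[
\sum G_{jk}^2\,\E Z_{jk}^2\lesssim\frac{\rho}{m_i}(1+\rho\omega^2)\lesssim\frac\rho{m_i}.
\]
Bernstein's inequality gives $|\check\theta_l-\E\check\theta_l|\lesssim\sqrt\rho\,\zeta+\rho\zeta^2$ for all $l$, with probability at least $1-2d_2e^{-\ell}$. Centering removes the common shift $\bar x(\wt\theta_1)$ and at most doubles the error. Finally, $\zeta/\gamma+\rho\zeta^2\lesssim\sqrt\rho\,\zeta$. \qed

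\subsection{Proof of Theorem \ref{thm:local}}

We use the notation $w_{jk}$, $\cE$ and $\cJ$ of Appendix \ref{app:tech}, with $\theta=\theta_i^\star$ and $n=d_2$. If $\|\theta'-\theta\|_\infty\le1$, Taylor's theorem and \eqref{eq:sig} give
\begin{equation}\label{eq:kl}
\mathrm{KL}(\theta',\theta)\lesssim m_i\,\cE(\theta'-\theta),\qquad
|T(\theta')_j-T(\theta)_j|\lesssim\frac1{d_2}\sum_kw_{jk}\big|(\theta'-\theta)_j-(\theta'-\theta)_k\big| ,
\end{equation}
where $\mathrm{KL}$ is the Kullback--Leibler divergence between the laws of the user's data.

We construct a vector $x$ whose range lies in $[c\sqrt{\rho_i},\sqrt{\rho_i}]$, with $\cE(x)\le64$ and $d_2^{-1}\sum_kw_{jk}|x_j-x_k|\le4$ for all $j$. If $\theta$ has range below one, then $\rho_i\asymp1$ and a standard basis vector will do.

Otherwise, $\rho_0=\int_{\min\theta}^{\max\theta}f^{-2}$ lies in $[c\rho_i,\rho_i]$, because $\log f$ is Lipschitz. Let $z=1/(f\sqrt{\rho_0})$ on $[\min\theta,\max\theta]$ and $z=0$ elsewhere, and put $x=\cJ z$. Then $\|z\|=1$, the range of $x$ is $\sqrt{\rho_0}$, and $\cE(x)\le64$ by Lemma \ref{lem:kernel}. Lemma \ref{lem:elem}(i) gives
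\[
\frac1{d_2}\sum_kw_{jk}|x_j-x_k|\le\int\frac{z(s)}{f(s)}\,4f(s)e^{-|s-\theta_j|}\,ds\le4 .
\]

Let $\theta_i'$ be $\theta+bx$ after centering, where $b=c\min\{\rho_i^{-1/2},m_i^{-1/2}\}$. Then $cb\sqrt{\rho_i}\le\|\theta_i'-\theta\|_\infty\le1$, and the upper bound gives $\rho(\theta_i')\asymp\rho_i$. By \eqref{eq:kl}, the Borda scores move by at most $m_i^{-1/2}$, so the same $A_0$ can be used. Also by \eqref{eq:kl}, the divergence is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$, so every test between the two matrices errs with probability at least $1/4$ under one of them. The test that selects the matrix nearer to the estimate gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

We use the following consequence of \citet[Theorem 2.5]{tsy}. Let $\Theta^0,\dots,\Theta^K$, with $K\ge4$, be at mutual distance at least $2r$. If each law has divergence at most $(\log K)/16$ from the law under $\Theta^0$, then the minimax error is at least $r$.

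Put $m=pd_2^2$. Given centered vectors $\theta$ and $\theta'$, let $\Theta^0$ have $\lfloor d_1/2\rfloor$ rows equal to $\theta'$ and the others equal to $\theta$. Each alternative changes one row from $\theta$ to $\theta'$. In either case (a) or case (b), $A$ has rank at most two. Its left singular vectors are incoherent, as each type has at least $d_1/4$ users. By \eqref{eq:kl}, we obtain the lower bound $\|\theta'-\theta\|_\infty/2$ provided that $\|\theta'-\theta\|_\infty\le1$, that $m\cE(\theta'-\theta)\le c\log d_1$, and that the row space is incoherent.

(i) Let $\theta$ equal $g/2$ on the first half of the items and $-g/2$ on the second half. Let $\theta'$ have gap $g+b$ instead, with $b\le1$. Choose $e^g=c\rho\ge1$, so that both resistances are at most $\rho$. The rows of $A$ are constant on two fixed sets, each containing at least a third of the columns, which gives incoherence. Since $\cE(\theta'-\theta)\le e^{-g}b^2$, we may take $b=c\min\{1,\sqrt{\rho\log d_1/m}\}$.

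For the second term, take $\Theta^0=0$. In the $j$th alternative, raise item $j$ by $b\le1$ for all users, and center. Then $A$ has identical rows with entries in $[1/4,3/4]$, the resistances are bounded, and the divergences are $O(pd_1d_2b^2)$. Take $b=c\min\{1,\sqrt{\log d_2/(pd_1d_2)}\}$.

(ii) Let $\theta$ place two items at each of $d_2/2$ equally spaced points from $-B/4$ to $B/4$. Then $f\asymp1/B$ within distance one of this interval, and every unit interval contains $O(d_2/B)$ items. Let $s\in\{\pm1\}^{d_2}$ take opposite signs on each tied pair, and put
\[
\theta'=(1+b)\theta+bs,\qquad b=c\min\{1/B,\sqrt{B\log d_1/m}\}.
\]
Then $bB/4\le\|\theta'-\theta\|_\infty\le1$, and both vectors have range at most $B$ and $\gamma\gtrsim1/B$. For every $j$, we have $d_2^{-1}\sum_kw_{jk}(2+|\theta_j-\theta_k|)^2\lesssim1/B$. Hence $\cE(\theta'-\theta)\lesssim b^2/B$, and $\Delta=T(\theta')-T(\theta)$ satisfies $\|\Delta\|_\infty\lesssim b/B$ by \eqref{eq:kl}.

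It remains to check incoherence. Let $v=\alpha T(\theta)+\beta\Delta$ have $\|v\|^2=d_2$. Within a tied pair, $T(\theta)$ is constant, while $\Delta$ changes by $\gtrsim b/B$ because $f_{\theta'}\gtrsim1/B$. So $|\beta|b/B\lesssim1$, and thus $\|\beta\Delta\|_\infty\lesssim1$. As $T(\theta)$ has mean $1/2$, also $|\alpha|\lesssim1$. Therefore $\|v\|_\infty\lesssim1$. \qed

\section{Stability of the Borda Map}\label{app:tech}

Fix $\theta\in\R^n$, and put $\tau=T(\theta)$ and $w_{jk}=\sigma'(\theta_j-\theta_k)$. The Jacobian $L$ of $T$ and the associated energy are
\[
(Lx)_j=\frac1n\sum_kw_{jk}(x_j-x_k)=f(\theta_j)\{x_j-\bar x(\theta_j)\},\qquad\cE(x)=\frac1{n^2}\sum_{j<k}w_{jk}(x_j-x_k)^2 .
\]

\begin{lemma}\label{lem:elem}
For all $t\in\R$ and $u\in(0,1)$, the following hold.
\begin{itemize}
\item[(i)] $n^{-1}\sum_ke^{-|t-\theta_k|}\le4f(t)$.
\item[(ii)] The sum of $1/(nf(\theta_k))$ over the $\theta_k$ in any unit interval is at most $C$. Consequently, $n^{-1}\sum_ke^{-|t-\theta_k|}/f(\theta_k)\le C$.
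\item[(iii)] The function $q$ is $1$-Lipschitz. If $|u'-u|\le q(u)/2$, then $u'\in(0,1)$ and $|Q(u')-Q(u)|\le2|u'-u|/q(u)\le1$. At most $Cnq(u)$ indices satisfy $|\tau_j-u|\le q(u)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is \eqref{eq:sig}. If $r$ scores lie within distance one of $t$, then $f(t)\ge r\sigma'(1)/n$, which gives (ii). For (iii), note that $q'=(f'/f)\circ Q$, and that $q(u)\le\min\{u,1-u\}$ because $\sigma'\le\min\{\sigma,1-\sigma\}$. So $Q'=1/q\le2/q(u)$ between $u$ and $u'$. The last claim follows by counting the scores within distance one of $Q(u)$.
\end{proof}

\begin{lemma}\label{lem:flow}
We have $|a_{jk}(t)|/w_{jk}\le8/(nf(t))^2$. For every function $g$ and every $x\in\R^n$,
\[
\sum_{j<k}\frac1{w_{jk}}\Big(\int|a_{jk}\,g|\Big)^2\le\frac{512}{n^2}\|g/f\|^2,\qquad\|f\bar x'\|^2\le512\,\cE(x).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sig}, $|a_{jk}(t)|\le2e^{-|t-\theta_j|-|t-\theta_k|}/(nf(t))^2$ and $1/w_{jk}\le4e^{|\theta_j-\theta_k|}$. The first claim follows. Label each pair so that $\theta_j\le\theta_k$. For $t\le s$, we have $|t-\theta_k|+|s-\theta_j|\ge(\theta_k-\theta_j)+(s-t)$. Summing over pairs and using Lemma \ref{lem:elem}(i),
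\[
\sum\frac{|a_{jk}(t)a_{jk}(s)|}{w_{jk}}\le\frac{16\,e^{-(s-t)}}{n^4f(t)^2f(s)^2}\sum_{j,k}e^{-|t-\theta_j|-|s-\theta_k|}\le\frac{256\,e^{-|s-t|}}{n^2f(t)f(s)} .
\]
Integrate against $|g(t)g(s)|$ and apply Young's inequality to get the second claim. By \eqref{eq:flow} and the Cauchy--Schwarz inequality, $|\int g\bar x'|^2\le512\,\cE(x)\|g/f\|^2$. Duality gives the third claim.
\end{proof}

For $z\in L^2(\R)$ and $x\in\R^n$, define
\[
(\cJ z)_j=\int_0^{\theta_j}\frac zf,\qquad\cK x=f\bar x',\qquad(\cH x)(t)=\frac1{n^2f(t)}\sum_{\theta_j\le t<\theta_k}w_{jk}(x_k-x_j).
\]
By \eqref{eq:sig} and \eqref{eq:flow}, both $(\cK x)(t)$ and $(\cH x)(t)$ have the form
\begin{equation}\label{eq:form}
\frac1{n^2f(t)}\sum_{\theta_j<\theta_k}b_{jk}(t)(x_k-x_j),\qquad|b_{jk}(t)|\le2e^{-|t-\theta_j|-|t-\theta_k|}.
\end{equation}

\begin{lemma}\label{lem:kernel}
The operators $\cK\cJ$ and $\cH\cJ$ have integral kernels bounded in absolute value by $32e^{-|t-s|}$. For all $z\in L^2(\R)$, we have $\cE(\cJ z)=\langle z,\cH\cJ z\rangle\le64\|z\|^2$ and
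\begin{equation}\label{eq:coercive}
\|z\|\lesssim\|z-\cK\cJ z\|+\|\cH\cJ z\| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:form}, each kernel equals $(n^2f(t)f(s))^{-1}\sum_{\theta_j\le s<\theta_k}b_{jk}(t)$. If $s\ge t$, then $|t-\theta_k|=|t-s|+|s-\theta_k|$ in this sum. If $s<t$, the same holds for $\theta_j$. Lemma \ref{lem:elem}(i) gives the kernel bound. The identity for $\cE(\cJ z)$ follows by exchanging sum and integral, and its upper bound is Young's inequality. Lemma \ref{lem:flow} now gives $\|\cK\cJ z\|^2\le512\|z\|\|\cH\cJ z\|$. So $\|\cK\cJ z\|\le\|z\|/2+C\|\cH\cJ z\|$, and \eqref{eq:coercive} follows from the triangle inequality.
\end{proof}

The next lemma turns \eqref{eq:coercive} into a pointwise bound, by the exponential weight method of \citet{ct}.

\begin{lemma}\label{lem:linear}
Let $\Delta=Lx$. Suppose that $\|\Delta\|_\infty\le\omega$ and that $|n^{-1}\sum_{\theta_j\le t}\Delta_j|\le\omega f(t)$ for all $t$. Then $\|f\bar x'\|_\infty\lesssim\omega$.
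\end{lemma}

\begin{proof}
Put $z=\cK x$, which lies in $L^2(\R)$ by Lemma \ref{lem:flow}. Let $r_j=\Delta_j/f(\theta_j)=x_j-\bar x(\theta_j)$. Then $x-\cJ z-r$ is a constant vector, so
\[
z-\cK\cJ z=\cK r,\qquad\cH\cJ z=\cH x-\cH r .
\]
We have $(\cH x)(t)=-(nf(t))^{-1}\sum_{\theta_j\le t}\Delta_j$, so $\|\cH x\|_\infty\le\omega$. By \eqref{eq:form} and Lemma \ref{lem:elem}(i)--(ii), $\|\cK r\|_\infty+\|\cH r\|_\infty\lesssim\omega$.

Fix $t_0$ and let $\chi(t)=e^{-\beta|t-t_0|}$, with $0<\beta\le1/2$. Then $|\chi(t)-\chi(s)|\le\beta|t-s|e^{|t-s|/2}\chi(s)$. The kernel bound and Young's inequality give $\|\cK\cJ(\chi z)-\chi\,\cK\cJ z\|\le C\beta\|\chi z\|$, and likewise for $\cH\cJ$. Applying \eqref{eq:coercive} to $\chi z$ yields
\[
\|\chi z\|\le C\omega\|\chi\|+C\beta\|\chi z\| .
\]
For a small absolute $\beta$, this gives $\|\chi z\|\lesssim\omega$. Finally,
\[
|z(t_0)|\le|\cK r(t_0)|+32\int e^{-|t_0-s|}|z(s)|\,ds\lesssim\omega+\|\chi z\|\lesssim\omega .\qedhere
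\]
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\omega\le c\gamma(\theta)$. Let $\wh\tau,v\in\R^n$ be within $\omega$ of $\tau$ entrywise, with $\sum_jv_j=n/2$. Suppose that every set $S=\{j:\wh\tau_j\le u\}$ satisfies $|\Gamma_S(v)-\Gamma_S(\tau)|\le\omega\,\Gamma_S(\tau)^{1/2}+\omega^2$. Then $v=T(\theta')$ for some $\theta'\in\R^n$, and $\|q_{\theta'}-q_\theta\|_\infty\lesssim\omega$.
\end{lemma}

\begin{proof}
Let $\Delta=v-\tau$, whose entries sum to zero, and let $\mathcal U=[\min\tau-\omega,\max\tau+\omega]$. By Lemma \ref{lem:elem}(iii), $\mathcal U\subset(0,1)$ and $q\ge\gamma/2\ge2\omega$ on $\mathcal U$. We first show that
\begin{equation}\label{eq:flux}
\Big|\frac1n\sum_{j:\ \tau_j+s\Delta_j\le u}\Delta_j\Big|\lesssim\omega\,q(u)\qquad(u\in\mathcal U,\ 0\le s\le1).
\end{equation}
For $u\notin\mathcal U$, the sum is empty or complete, and so it vanishes.

The index set in \eqref{eq:flux}, the set $S=\{\wh\tau_j\le u\}$ and the set $S_0=\{\tau_j\le u\}$ differ only at indices with $|\tau_j-u|\le\omega$. There are $O(nq(u))$ of these. For any set $S'$,
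\[
H(S'):=\frac{u^2}2+\frac1n\sum_{j\in S'}(\tau_j-u)=\Gamma_{S'}(\tau)+\frac12\Big(u-\frac{|S'|}n\Big)^2 .
\]
Put $t=Q(u)$. For $j\in S_0$ and $k\notin S_0$, we have $\sigma(\theta_j-\theta_k)\le e^{-|t-\theta_j|-|t-\theta_k|}$. Also $|u-|S_0|/n|\le n^{-1}\sum_ke^{-|t-\theta_k|}$. So \eqref{eq:cut} and Lemma \ref{lem:elem}(i) give $H(S_0)\lesssim q(u)^2$. Hence
\[
\Gamma_S(\tau)\le H(S)\le H(S_0)+C\omega q(u)\lesssim q(u)^2 .
\]
The hypothesis now gives $|n^{-1}\sum_{j\in S}\Delta_j|\lesssim\omega q(u)$. Changing the index set costs another $O(\omega q(u))$, which proves \eqref{eq:flux}.

The Jacobian of $T$ is invertible on centered vectors. Let $\theta^s$ solve $\partial_s\theta^s=L(\theta^s)^{-1}\Delta$ with $\theta^0=\theta$. Then $T(\theta^s)=\tau+s\Delta$, and the mean of $\theta^s$ is constant. Use the subscript $s$ for the functions of $\theta^s$. Put $x=\partial_s\theta^s$, with local averages taken at $\theta^s$. Differentiating $F_s(Q_s(u))=u$ in $s$ gives $\partial_sQ_s(u)=\bar x(Q_s(u))$. Differentiating this in $u$, with $Q_s'=1/q_s$, gives
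\[
\partial_sq_s(u)=-(f_s\bar x')(Q_s(u)).
\]

Consider any interval $[0,s_*)\subseteq[0,1]$ on which the solution exists and $q_s\ge q/2$ on $\mathcal U$. By \eqref{eq:flux} with $u=F_s(t)$, Lemma \ref{lem:linear} applies to $\theta^s$ with $C\omega$ in place of $\omega$. Therefore $\|q_s-q\|_\infty\le C\omega$ on this interval. For $c$ small, this improves the lower bound to $q_s\ge3q/4$ on $\mathcal U$. Moreover, the range of $\theta^s$ is at most $\int_{\mathcal U}1/q_s\le4/\gamma$, so the solution stays in a compact set. The solution and the lower bound thus extend beyond $s_*$, and hence up to $s=1$. Take $\theta'=\theta^1$.
\end{proof}

\end{document}
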